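\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\title{A two-coset proof of the Duursma and Mallows--Sloane bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove Duursma's bound $d+cd^\perp\le n+c(c+1)$, for linear codes with
weights divisible by $c$ other than the binary even-weight code, by
summing one polynomial over two cosets of a shortened code. The same
argument gives his bound $2d+cd^\perp\le n+c(c+2)$ when in addition
$c>1$ and the code is binary, contains the all-one word, and is not the
repetition code. The Mallows--Sloane bounds follow, with no use of
weight enumerators or the MacWilliams identities. Examples show that the
exclusions are needed.
\end{abstract}

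\section{Introduction}

In \cite{MalSlo}, Mallows and Sloane used Gleason's description of weight
enumerators to bound the minimum distance of a self-dual code. Duursma
showed that their bounds are instances of two inequalities between the
length, the minimum distance and the dual distance of a divisible code.
He gave one proof with differential operators \cite{DuuExt}, a method
later applied by Chinen to formal weight enumerators \cite{Chi}, and a
second proof by interpolation of the normalized weight distribution
\cite[Theorem 3]{DuuRes}.

The proof in this paper works with the codewords themselves. For a code
with weights divisible by $c$, fix $c+1$ coordinates in the support of a
word $u$ of minimum weight. Compare the words that agree with $u$ in all
these coordinates with the words that agree with $u$ in the first and
vanish in the others. On the remaining coordinates, the weights in the
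two sets have the same moments of low order (Lemma~\ref{lem:mom}). They
also lie in one arithmetic progression, whose first term occurs only in
the first set. So the progression must be long, and this is the first
inequality. The second comes from comparing a set of words with the set
of their complements (Theorem~\ref{thm:main}).

The ingredients are classical. Lemma~\ref{lem:mom} is a standard property
of orthogonal arrays, a form of the first Pless identities \cite{Ple} for
cosets. Summing a polynomial that vanishes at the weights is Delsarte's
method \cite{Del}, which Krasikov and Litsyn \cite{KraLit} applied to
doubly-even self-dual codes. Fixing a few coordinates and counting the
possible weights on the rest is the idea of the Assmus--Mattson theorem
\cite{AssMat}. The comparison of weights that differ by $c$, and the gain
from symmetry in the binary case, are Duursma's. What we believe to be
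new is that a single pair of cosets suffices to make this comparison,
which removes the calculations with weight enumerators
(Section~\ref{sec:enum}).

Theorem 3 of \cite{DuuRes} is stated without exceptions, and read
literally it is false for a few elementary codes. We prove it in every
case where it is true. The cases outside Theorem~\ref{thm:main} are
settled in Section~\ref{sec:exc}.

\section{Fibres and their moments}

Throughout, $C$ is a nonzero proper subspace of $\F_q^n$, with minimum
distance $d$ and dual distance $d^\perp$, and $\one$ is the all-one word.
Let $T$ be a set of coordinates. A \emph{fibre} over $T$ is the set of
all codewords with prescribed values on $T$. It is either empty or a
coset of the subcode that vanishes on $T$. The \emph{tail weight}
$\tau(x)$ of a word $x$ is the number of its nonzero coordinates
outside~$T$.

\begin{lem}\label{lem:mom}
Let $X$ and $Y$ be fibres over $T$, and let $f$ be a real polynomial with
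\[
\sum_{x\in X}f(\tau(x))\ne\sum_{y\in Y}f(\tau(y)).
\]
Then $d^\perp\le |T|+\deg f$.
\end{lem}

\begin{proof}
Suppose that $|T|+\deg f<d^\perp$. The tail weight is the sum of the
indicators $[x_i\ne0]$ for $i\notin T$. So $f(\tau(x))$ is a linear
combination of products $\prod_{i\in S}[x_i\ne0]$, with $S$ disjoint from
$T$ and $|S|\le\deg f$. Since $|S\cup T|<d^\perp$, the columns of a
generator matrix indexed by $S\cup T$ are independent, and all patterns
on $S\cup T$ occur equally often in $C$. The product therefore has the
same sum $(q-1)^{|S|}\,|C|/q^{|S|+|T|}$ over every fibre, a contradiction.
\end{proof}

\section{The bounds for divisible codes}

\begin{thm}[Duursma \cite{DuuExt,DuuRes}]\label{thm:main}
Suppose that the positive integer $c$ divides every weight of $C$, and
that $C$ is not the binary code of all words of even weight. Then
\begin{equation}\label{eq:one}
d+cd^\perp\le n+c(c+1).
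\end{equation}
Suppose in addition that $C$ is binary, $c>1$, $\one\in C$ and
$C\ne\{0,\one\}$. Then
\begin{equation}\label{eq:two}
2d+cd^\perp\le n+c(c+2).
\end{equation}
\end{thm}

\begin{proof}
Let $u$ be a codeword of weight $d$, and for $m\ge0$ let
\[
f_m(t)=\prod_{j=0}^{m-1}\bigl(t-(d-1+jc)\bigr).
\]
We first assume that $d>c$ and, for (\ref{eq:two}), that $c$ is even.

\medskip\noindent
\emph{The first bound.} Let $m=\lfloor (n-d)/c\rfloor$, so that the
nonzero weights of $C$ are among $d,d+c,\ldots,d+mc$. Let $T$ consist of
$c+1$ coordinates in the support of $u$, with entries $u_0,\ldots,u_c$.
Take the fibres with patterns
\[
X:\ (u_0,u_1,\ldots,u_c),\qquad\qquad Y:\ (u_0,0,\ldots,0).
\]
Neither contains the zero word, and a word in $Y$ has weight at most
$n-c$. Subtracting $c+1$ from the weights in $X$, and $1$ from those in
$Y$, we find that the tail weights are of the form $d-1+jc$, with
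\[
-1\le j\le m-1\ \text{ on } X,\qquad\qquad 0\le j\le m-1\ \text{ on } Y.
\]
The value $j=-1$ is attained by $u$, and it is the only one at which
$f_m$ does not vanish. Thus $f_m(\tau)$ has nonzero sum over $X$ and zero
sum over $Y$. Lemma~\ref{lem:mom} gives $d^\perp\le c+1+m$, which proves
(\ref{eq:one}).

\medskip\noindent
\emph{The second bound.} Now $c$ divides $n$, and the codewords other
than $0$ and $\one$, which include $u$, have weights among
$d,d+c,\ldots,n-d$. Let $m=(n-2d)/c$. Add to $T$ one coordinate where $u$
is zero, and take the fibres
\[
X:\ (1,\ldots,1,0),\qquad\qquad Y=X+\one:\ (0,\ldots,0,1).
\]
Neither contains $0$ or $\one$. The tail weights are $d-1+jc$, with
\[
-1\le j\le m-1\ \text{ on } X,\qquad\qquad 0\le j\le m\ \text{ on } Y.
\]
As before, $f_{m+1}(\tau)$ has different sums over $X$ and $Y$. Expand it
in powers of $z=\tau-(n-|T|)/2$. Then some power $z^r$, with $r\le m+1$,
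has different sums over $X$ and $Y$. Adding $\one$ to a word changes the
sign of $z$, so $r$ is odd. Lemma~\ref{lem:mom} gives $d^\perp\le c+2+r$.
The right side is odd, while $d^\perp$ is even because $\one\in C$. Hence
$d^\perp\le c+1+r\le c+2+m$, which proves (\ref{eq:two}).

\medskip\noindent
\emph{The remaining cases.} If $d^\perp\le c+1$, then (\ref{eq:one})
follows from $d\le n$ and (\ref{eq:two}) from $2d\le n$. So let
$d^\perp\ge c+2\ge3$. In a binary code, the two fibres over a single
coordinate then have $|C|/2$ words each and, by Lemma~\ref{lem:mom}, the
same total tail weight. Their total weights differ by $|C|/2$, so $c$
divides a power of two. Thus $c$ is automatically even in (\ref{eq:two}).

This leaves $d=c$. For $c=1$, (\ref{eq:one}) says only that
$d^\perp\le n+1$. Let $c>1$. Since $d^\perp>c$, some codeword $x$ agrees
with $u$ in one coordinate of the support of $u$ and vanishes in the
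other $c-1$. The difference $\wt(x-\lambda u)-\wt(x)$ is $c-2$ for
$\lambda=1$, and $c-1$ for $\lambda\in\F_q\setminus\{0,1\}$. It is a
multiple of $c$, so $c=q=2$. Now $C^\perp$ contains $\one$ and, as $C$ is
not the even-weight code, a word $v\ne0,\one$. One of $v$ and $v+\one$
has weight at most $n/2$. Hence $2d+cd^\perp\le n+4$, which implies both
bounds.
\end{proof}

A self-dual code of one of the four types below (Hermitian for Type IV)
has $d^\perp=d$, and contains $\one$ if it is binary. If $d>c$, it is
neither the even-weight code, which has $d=2$, nor the repetition code,
which has $d^\perp=2$. Apply (\ref{eq:two}) to the binary types and
(\ref{eq:one}) to the others, and use that $d/c$ is an integer. The result
is the list of Mallows--Sloane bounds \cite{MalSlo,RaiSlo}.
\[
\begin{array}{lccll}
 & q & c & & \\
\text{Type I}   &2&2& \quad 4d\le n+8,  &\quad d\le 2\lfloor n/8\rfloor+2,\\
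\text{Type II}  &2&4& \quad 6d\le n+24, &\quad d\le 4\lfloor n/24\rfloor+4,\\
\text{Type III} &3&3& \quad 4d\le n+12, &\quad d\le 3\lfloor n/12\rfloor+3,\\
\text{Type IV}  &4&2& \quad 3d\le n+6,  &\quad d\le 2\lfloor n/6\rfloor+2.
\end{array}
\]
These are trivial for $d=c$, so they do not need the last part of the
proof.

For an example, take a doubly-even code with $n=24$, $d=8$ and
$\one\in C$. The set $T$ has six coordinates. The tail weights lie in
$\{3,7,11\}$ on $X$ and in $\{7,11,15\}$ on $Y$, and $3$ occurs. The cubic
$(t-7)(t-11)(t-15)$ gives $d^\perp\le9$, and parity gives $d^\perp\le8$.
The extended Golay code attains this.

\section{Fibres and weight enumerators}\label{sec:enum}

We indicate how the argument relates to the two earlier proofs. Let $A_w$
count the codewords of weight $w$, and put $a_w=A_w/\binom nw$. Average
over all sets $T$ of size $c+1$ and all patterns of weight $i$ on $T$. By
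double counting, a fibre has on average
$\binom{n-c-1}{t}a_{t+i}/(q-1)^i$ words of tail weight $t$. The difference
between $i=c+1$ and $i=1$ is
\[
\frac{1}{(q-1)^{c+1}}\binom{n-c-1}{t}
\bigl(a_{t+c+1}-(q-1)^c\,a_{t+1}\bigr).
\]
So the differences $a_w-(q-1)^ca_{w-c}$ of \cite{DuuRes} are an averaged
form of the comparison between $X$ and $Y$.

The proof in \cite{DuuRes} computes average sizes of subcodes, deduces
that the signed differences for $c=1$ are the values of a polynomial of
degree $n-d^\perp$, builds from it a second polynomial for general $c$,
and counts the zeros of that polynomial. The method of \cite{DuuExt}, of
which there is an account in \cite[Section 5]{Chi}, applies a differential
operator to the weight enumerator. For Type II the operator is
$\partial_x\partial_y(\partial_x^4-\partial_y^4)$. The MacWilliams
identities, with a rule for transforming operators under linear
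substitutions, then produce a factor of large degree in the result.

With one pair of fibres these steps are not needed. The factors
$\binom nw$ and $(q-1)^c$ arise only from averaging, and the shift by $c$
is made by setting $c$ coordinates to zero. The operator method does have
the merit of applying to polynomials that are not the enumerator of any
code, whereas our argument, like the theorem, is about codes.

\section{The exceptional codes}\label{sec:exc}

The binary even-weight code has $d=2$ and $d^\perp=n$. For $c=1$ it meets
(\ref{eq:one}) with equality and violates (\ref{eq:two}). For $c=2$ each
of the two inequalities holds if and only if $n\le4$. The binary
repetition code has $d=n$ and $d^\perp=2$, and satisfies (\ref{eq:two}) if
and only if $n\le c^2$.

In \cite{DuuRes} the second bound is stated for even binary codes that
contain $\one$. Theorem~\ref{thm:main} covers every divisor $c>1$ of such
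a code, apart from the two codes above. The literal statement also allows
$c=1$, where it reads $2d+d^\perp\le n+3$. Leave out the same two codes,
so that $2d\le n$ and $d^\perp$ is even. The inequality is clear for
$d^\perp=2$. For $d^\perp\ge6$ it follows from (\ref{eq:two}) with $c=2$,
which gives $2d+d^\perp\le n+8-d^\perp$. Thus it fails precisely when
$d^\perp=4$ and $n=2d$. The extended Hamming code of length $8$ is an
example.

\end{document}
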